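\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ap}{\mathcal A}

\begin{document}

\title{Optimal Signal Duration and Amplification in\\ Kinase Networks with Bounded On Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaves, Sontag and Dinerstein found the weakly activated kinase chain that gives the shortest signal at a prescribed gain. We prove that this chain is optimal among all stable, weakly activated networks of activating interactions, of any size and topology, under the same bound $\alpha$ on the total on rate of each kinase and with a normalized readout. We also identify all optimal networks. At gain $\kappa$ they add about $2e\ln\kappa/\alpha^2$ to the squared signal duration. For a fixed input pulse and $\kappa\to\infty$, this remains optimal to leading order under mass-action saturation. If the linear model may contain inhibition, while its impulse response stays nonnegative, the infimum is bounded and tends to $\pi^2/\alpha^2$.
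\end{abstract}

\section{Introduction}

Kinase pathways turn a small amount of activated receptor into a large amount of active enzyme. This amplification takes time, so a brief stimulus is spread out as it travels through the pathway. Heinrich, Neel and Rapoport~\cite{hnr} introduced measures of signal duration and amplitude, and asked when a response can be both strong and short.

Chaves, Sontag and Dinerstein~\cite{csd} solved this design problem for weakly activated, unbranched chains. For a fixed gain $\kappa$ and fixed equal on rates, the best chain has equal off rates and about $2\ln\kappa$ steps. The same rule is known for electronic pulse amplifiers~\cite{elmore}. Later work has treated the gain of nonlinear cascades~\cite{sc}, their frequency response~\cite{locasale}, and explicit solutions for the optimal chain~\cite{bdb}. A related problem in probability is to minimize the variance of a passage time when its mean and the number of states are fixed. There the uniform chain is optimal among all Markov chains~\cite{as,oc}, and signed representations do better~\cite{bp}. That problem involves neither a gain nor a bound on the on rates. To our knowledge, the optimum at fixed gain has not been determined for general networks.

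In this paper the topology is part of the design. Let $R$ be the input, and let $X_i$, $T_i$ and $\beta_i>0$ be the active amount, total amount and off rate of kinase $i$. The mass-action model of~\cite{hnr}, written for a general network, is
\begin{equation}\label{eq-sat}
 \frac{dX_i}{dt}=u_i\Big(1-\frac{X_i}{T_i}\Big)-\beta_iX_i,
 \qquad u_i=b_iR+\sum_{j\ne i}w_{ij}X_j,\qquad i=1,\dots,n.
\end{equation}
Under \emph{weak activation}, $X_i\ll T_i$, it is replaced by
\begin{equation}\label{eq-lin}
 \frac{dX_i}{dt}=u_i-\beta_iX_i .
\end{equation}
As in~\cite{csd}, the output $Y$ is produced by a leaky integrator with fixed $\ell>0$:
\[
 Z=\sum_i c_iX_i,\qquad \frac{dY}{dt}=Z-\ell Y.
\]
All variables start at zero. We speak of an \emph{activation network} if all $b_i,w_{ij},c_i$ are nonnegative. The chain of~\cite{csd} has $b_1=\alpha_1$, $w_{i,i-1}=\alpha_i$, $c_n=1$, and no other connections.

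Multiplying all rates by a constant changes the time scale but not the gain, so the on rates must be limited. We allow each kinase a total on rate of at most $\alpha$, and normalize the readout:
\begin{equation}\label{eq-budget}
 |b_i|+\sum_{j\ne i}|w_{ij}|\le\alpha\quad(i=1,\dots,n),
 \qquad \sum_i|c_i|\le1 .
\end{equation}

Sections~\ref{sec-tf} and~\ref{sec-def} describe the transfer function and the measures of the output. In Section~\ref{sec-design} we extend the main theorem of~\cite{csd}, with the same exact optimum, from chains to all stable linear activation networks. Section~\ref{sec-fb} applies this to positive feedback. In Section~\ref{sec-sat} we drop the assumption of weak activation and show that, for a fixed input and large gain, the optimum is unchanged to leading order. Finally, in Section~\ref{sec-inh} we allow inhibition in the linear model, keeping the impulse response nonnegative, and find the limiting optimal duration and the order of the number of kinases it requires.

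\section{The transfer function of a network}\label{sec-tf}

Draw an edge $j\to i$ if $w_{ij}\ne0$, an edge from the input to $i$ if $b_i\neq0$, and an edge from $i$ to the output if $c_i\ne0$. A kinase that cannot be reached from the input, or from which the output cannot be reached, has no effect on $Y$. Such kinases are always discarded, and we assume that at least one kinase remains.

Let $A$ have entries $w_{ij}$ off the diagonal and $-\beta_i$ on it. The linear network~\eqref{eq-lin} is \emph{stable} if the spectrum of $A$ lies in the open left half plane. In that case
\[
 Z=g*R,\qquad g(t)=c^{\mathsf T}e^{At}b,\qquad \hat g(s)=c^{\mathsf T}(sI-A)^{-1}b,
\]
where the hat denotes the Laplace transform. For an activation network, $g\ge0$.

A \emph{route} $\rho=(i_1,\dots,i_L)$ is a path from the input to the output that visits no kinase twice. Its length is $L_\rho=L$ and its weight is
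\[
 w_\rho=b_{i_1}w_{i_2i_1}\cdots w_{i_Li_{L-1}}c_{i_L}.
\]
For an activation network, let $\Lambda$ be the set of route lengths and put
\[
 \Phi(\alpha)=\sum_\rho w_\rho\,\alpha^{-L_\rho}.
\]
A chain has a single route, and $\Phi(\alpha)=\alpha_1\cdots\alpha_n/\alpha^n$.

\begin{lemma}\label{lm-phi}
An activation network that satisfies~\eqref{eq-budget} has $\Phi(\alpha)\le1$.
\end{lemma}

\begin{proof}
Start a random walk at kinase $i$ with probability $c_i$. From $i$, move to $j$ with probability $w_{ij}/\alpha$, or stop at the input with probability $b_i/\alpha$. The walk is killed with the remaining probability. The probability that it traces the route $\rho$ backwards is $w_\rho\alpha^{-L_\rho}$, and these events are disjoint.
\end{proof}

The next lemma assigns a part of the transfer function to each route, with the feedback loops absorbed into the steps of the route.

\begin{lemma}\label{lm-routes}
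For a stable linear activation network there are rational functions $\hat g_\rho$ with $0<\hat g_\rho(0)<\infty$ and $\hat g=\sum_\rho\hat g_\rho$, such that the numbers
\[
 S_\rho=-(\ln\hat g_\rho)'(0),\qquad v_\rho=(\ln\hat g_\rho)''(0)
\]
are positive and satisfy
\begin{equation}\label{eq-route}
 \hat g_\rho(0)\le w_\rho\Big(\frac{S_\rho}{L_\rho}\Big)^{L_\rho},
 \qquad v_\rho\ge\frac{S_\rho^2}{L_\rho}.
\end{equation}
If $v_\rho=S_\rho^2/L_\rho$ for every route, then the graph has no directed cycle, and $\beta_i=L_\rho/S_\rho$ whenever $i$ lies on $\rho$.
\end{lemma}

\begin{proof}
For a set $U$ of kinases, let $A_U$ be the principal submatrix of $A$ and let $\Delta_U(s)=\det(sI-A_U)$, with $\Delta_\emptyset=1$. The entries of $e^{A_Ut}$ are nonnegative and at most the corresponding entries of $e^{At}$. Hence $A_U$ is stable and $\Delta_U(0)>0$.

For $\rho=(i_1,\dots,i_L)$ put $U_k=\{1,\dots,n\}\setminus\{i_1,\dots,i_k\}$. Mason's gain formula~\cite{mason}, which is Cramer's rule with the cofactors expanded along paths, states that $\hat g=\sum_\rho\hat g_\rho$ with
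\[
 \hat g_\rho=w_\rho\frac{\Delta_{U_L}}{\Delta_{U_0}}=w_\rho\prod_{k=1}^LG_k,
 \qquad G_k=\frac{\Delta_{U_k}}{\Delta_{U_{k-1}}}.
\]
Taking a Schur complement gives $G_k(s)=1/(s+\beta_{i_k}-\psi_k(s))$, where $\psi_k$ is the Laplace transform of
\[
 t\longmapsto\sum_{j,j'\in U_k}w_{i_kj}\,\big(e^{A_{U_k}t}\big)_{jj'}\,w_{j'i_k}.
\]
This function is nonnegative and decays exponentially. It is nonzero exactly when $i_k$ lies on a cycle contained in $U_{k-1}$. Thus $\psi_k'(0)\le0\le\psi_k''(0)$, with strict inequalities unless $\psi_k=0$. Setting $a_k=G_k(0)>0$, we obtain
\[
 \mu_k:=-(\ln G_k)'(0)=(1-\psi_k'(0))\,a_k\ge a_k,
 \qquad (\ln G_k)''(0)=\mu_k^2+a_k\psi_k''(0).
\]
Therefore $S_\rho=\sum\mu_k$, $\hat g_\rho(0)\le w_\rho\prod\mu_k$ and $v_\rho\ge\sum\mu_k^2$. The inequalities between the geometric, arithmetic and quadratic means give~\eqref{eq-route}. Equality in the bound for $v_\rho$ forces $\psi_k=0$ and $1/\beta_{i_k}=\mu_k=S_\rho/L_\rho$ for all $k$.

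Suppose finally that there is a cycle, and let $D$ be its strongly connected component. Take a simple path from the input that ends at its first vertex $i$ in $D$, and a simple path from $i$ to the output. Any vertex common to the two paths belongs to $D$, so they meet only at $i$ and together form a route. No vertex of $D$ precedes $i$ on this route, so the function $\psi_k$ at $i$ is nonzero.
\end{proof}

\section{Gain, signal duration and signal amplitude}\label{sec-def}

A \emph{pulse} is a bounded measurable function $f\ge0$ on $[0,\infty)$ with $0<\int(1+t^2)f\,dt<\infty$. We write $V(f)$ for the variance of the probability density $f/\int f$. The input $R$ is always a pulse.

\begin{definition}
Suppose that $Z$ is a pulse. The \emph{gain}, \emph{signal duration} and \emph{signal amplitude} are
\[
 K=\frac{\int Y}{\int R},\qquad \sigma=\sqrt{V(Y)},\qquad \ap=\frac{K\,\|R\|_2}{\sigma}.
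\]
The gain up to the readout, and the variance added by the network, are
\[
 \kappa=K\ell=\frac{\int Z}{\int R},\qquad \sigma_0=V(Z)-V(R).
\]
\end{definition}

Consider a stable linear network with $g\geq 0$. The modulus of its transfer function $\hat g(s)/(s+\ell)$ on the imaginary axis is largest at $s=0$, so $K$ is the internal gain used in~\cite{csd}. Since variances add under convolution,
\[
 \kappa=\hat g(0),\qquad \sigma_0=V(g)=(\ln\hat g)''(0),
\]
independently of $R$. For a chain, $\sigma_0=\sum_i\beta_i^{-2}$. Our definitions therefore agree with those of~\cite{csd}.

In all cases, linear or not,
\[
 \sigma^2=\frac1{\ell^2}+V(R)+\sigma_0 .
\]
As observed in~\cite{csd}, it follows that at fixed gain and input, minimizing $\sigma_0$ is the same as minimizing $\sigma$ and as maximizing $\ap$. Because $\ell$ is fixed, we refer to $\kappa$ as the gain from now on.

\section{Network design optimization}\label{sec-design}

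We first consider the following problem.
\begin{itemize}
\item[(P)] For given $\kappa$ and $\alpha$, choose the number of kinases, the connections and the rates of a stable linear activation network satisfying~\eqref{eq-budget} so as to minimize $\sigma_0$.
\end{itemize}
Following~\cite{csd}, put
\[
 F(k,M)=\ln k+\frac Mk,
\]
and let $\Psi(M)$ be the least minimizer of $F(\cdot,M)$ over the positive integers. Since $\partial F/\partial k=(k-M)/k^2$, we have $\Psi(M)=1$ for $M\le1$, and $\Psi(M)\in\{\lfloor M\rfloor,\lfloor M\rfloor+1\}$ otherwise.

Call an activation network \emph{uniform of length $k$} if it has no directed cycle, all its routes have length $k$, and all its off rates have a common value $\beta$. Such a network has the transfer function of a chain:
\begin{equation}\label{eq-uniform}
 \hat g(s)=\Phi(\alpha)\Big(\frac{\alpha}{s+\beta}\Big)^k,\qquad \sigma_0=\frac{k}{\beta^2}.
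\end{equation}

\begin{theorem}\label{th-lin}
Fix $\kappa>0$ and $\alpha>0$, and consider stable linear activation networks~\eqref{eq-lin} with gain $\kappa$.
\begin{itemize}
\item[1.] Every such network satisfies
\begin{equation}\label{eq-main}
 \sigma_0\ \ge\ \frac1{\alpha^2}\,\min_{k\in\Lambda}\ k\Big(\frac{\kappa}{\Phi(\alpha)}\Big)^{2/k},
\end{equation}
with equality if and only if it is uniform.

\item[2(a).] Let $\bar n\in\N\cup\{\infty\}$. Among the networks with at most $\bar n$ kinases and $\Phi(\alpha)\le1$,
\[
 \min\sigma_0=\frac{k^*\kappa^{2/k^*}}{\alpha^2},\qquad k^*=\min\{\bar n,\Psi(2\ln\kappa)\}.
\]
The minimizers in this class are exactly the uniform networks with $\Phi(\alpha)=1$ whose length $k$ minimizes $F(k,2\ln\kappa)$ over $k\le\bar n$. Their off rate is $\alpha\kappa^{-1/k}$. The minimum is the same under the stronger constraint~\eqref{eq-budget}.

\item[2(b).] Among the networks with at most $\bar n$ kinases and $\sum_\rho w_\rho=\alpha_P$, the minimizers are exactly the uniform networks whose length $k$ minimizes $F(k,2\ln(\kappa/\alpha_P))$ over $k\le\bar n$. Their off rate is $(\alpha_P/\kappa)^{1/k}$.
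\end{itemize}
\end{theorem}

Restricted to chains, the three parts give the corresponding parts of~\cite[Theorem~1]{csd}. Part 2(a), with $\bar n=\infty$, solves (P). Notice that $\Phi$ does not involve connections that lie on no route. These may be arbitrarily strong, provided the network remains stable.

One might expect parallel branches of lengths $k$ and $k+1$ to imitate a chain of fractional length, and so to recover the loss caused by rounding $2\ln\kappa$ to an integer. The theorem excludes this. For the mean of $g$, which is the network's contribution to the signaling time, such branches can in fact help. Take $\alpha=1$ and $\kappa=4$. Every chain satisfying~\eqref{eq-budget} has mean at least $\min_k k\,4^{1/k}=4$. Now place one kinase with off rate $3/10$ in parallel with a chain of two kinases with off rates $1/\sqrt5$. Use unit on rates and readout weights $3/5$ and $2/5$. The gain is $4$, and the mean is $5/3+\sqrt5<3.91$.

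\subsection{The lower bound: proof of part 1 of Theorem~\ref{th-lin}}

Choose a route at random, giving $\rho$ the probability $\hat g_\rho(0)/\kappa$. The quantities $L$, $S$, $v$ of Lemma~\ref{lm-routes} become random variables. Put
\[
 \nu=\E L\ge1,\qquad M=2\ln\frac{\kappa}{\Phi(\alpha)}.
\]
Differentiating $\ln\sum_\rho\hat g_\rho$ twice at zero gives $\sigma_0=\E v+\Var S$. We apply in turn~\eqref{eq-route}, the Cauchy--Schwarz inequality, and $\nu\ge1$:
\begin{equation}\label{eq-three}
 \sigma_0\ \ge\ \E\frac{S^2}{L}+\Var S
 \ \ge\ \frac{(\E S)^2}{\nu}+\Var S
 \ \ge\ \frac{\E S^2}{\nu}.
\end{equation}
The first inequality in~\eqref{eq-route} gives
\[
 \E\Big[\Big(\frac{L}{\alpha S}\Big)^{L}\Big]\le\frac1\kappa\sum_\rho w_\rho\alpha^{-L_\rho}=e^{-M/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq-gain}
 \E\Big[L\ln\frac{\alpha S}{L}\Big]\ge\frac M2.
\end{equation}

Now weight each route by its length, that is, define a new expectation by $\E^*\xi=\E[L\xi]/\nu$. Then $\E^*[1/L]=1/\nu$, and~\eqref{eq-three} reads $\alpha^2\sigma_0\ge\E^*[L(\alpha S/L)^2]$. Jensen's inequality and~\eqref{eq-gain} yield
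\[
 \ln(\alpha^2\sigma_0)
 \ \ge\ \E^*\ln L+\frac2\nu\,\E\Big[L\ln\frac{\alpha S}{L}\Big]
 \ \ge\ \E^*\ln L+\frac M\nu
 \ =\ \E^*F(L,M).
\]
The last expression is at least $\min_{k\in\Lambda}F(k,M)$, which proves~\eqref{eq-main}.

If equality holds in~\eqref{eq-main}, it holds at each step of~\eqref{eq-three}. The second step shows that $S/L$ is constant. The third shows that $\nu=1$ or $\Var S=0$, and in either case $L$ is constant. By the first step and Lemma~\ref{lm-routes}, there is no cycle, and each kinase on a route has off rate $L/S$. In the absence of cycles every kinase lies on a route, so the network is uniform. Conversely, \eqref{eq-uniform} gives $\kappa/\Phi(\alpha)=(\alpha/\beta)^k$, and then both sides of~\eqref{eq-main} equal $k/\beta^2$. \qed

\subsection{Solving (P): proof of part 2 of Theorem~\ref{th-lin}}

No route is longer than the number of kinases. If $\Phi(\alpha)\le1$, part 1 therefore gives
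\[
 \ln(\alpha^2\sigma_0)\ge\min_{k\le\bar n}F(k,2\ln\kappa).
\]
Equality holds exactly when $\Phi(\alpha)=1$, the network is uniform, and its length attains the minimum. Since $F(\cdot,M)$ decreases on the integers up to $\Psi(M)$, the minimum is attained at $k^*$. The off rate follows from~\eqref{eq-uniform}.

The chain of length $k^*$ with on rates $\alpha$ and off rates $\alpha\kappa^{-1/k^*}$ attains the bound and satisfies~\eqref{eq-budget}. Together with Lemma~\ref{lm-phi}, this proves 2(a). For 2(b), use part 1 in the same way with $\alpha=1$ and $\Phi(1)=\alpha_P$. \qed

\section{Networks with positive feedback}\label{sec-fb}

Section 5 of~\cite{csd} adds a term $\eps X_n$, with $\eps>0$, to the equation for $X_1$ in a chain. It is argued there that this allows a shorter chain to reach the same minimal duration. Theorem~\ref{th-lin} shows that this conclusion needs correction.

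For $n=1$ the new term only lowers $\beta_1$. For $n\ge2$ it creates a cycle but no new route. By part 1 of the theorem, every stable chain with this feedback satisfies
\[
 \sigma_0>n\Big(\frac{\kappa}{\alpha_1\cdots\alpha_n}\Big)^{2/n}.
\]
The right side is attained without feedback, at the same gain, length and on rates.

The source of the difference can be seen explicitly. With $x=\eps\alpha_2\cdots\alpha_n/(\beta_1\cdots\beta_n)<1$, differentiation of $\ln\hat g$ gives
\[
 \sigma_0=\frac1{1-x}\sum_i\frac1{\beta_i^2}+\frac{x}{(1-x)^2}\Big(\sum_i\frac1{\beta_i}\Big)^2 .
\]
The optimization in~\cite[Section 5]{csd} minimizes $\sum_i\beta_i^{-2}$, which equals $\sigma_0$ only when $x=0$.

\section{Networks with saturation}\label{sec-sat}

We turn to the nonlinear model~\eqref{eq-sat}, with finite totals $T_i>0$ and any level of activation. There is no transfer function, and variances no longer add. We measure the spreading of a pulse by its entropy instead. For a pulse $f$, with $p=f/\int f$, the entropy and the entropy power are
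\[
 H(f)=-\int p\ln p,\qquad N(f)=\frac{e^{2H(f)}}{2\pi e}.
\]
The integral converges absolutely because $p$ is bounded and has finite variance. We use two standard facts~\cite{ct}: $H$ is concave on probability densities, and $N(f)\le V(f)$.

\begin{theorem}\label{th-sat}
Fix $\alpha>0$ and an input pulse $R$. Consider activation networks~\eqref{eq-sat} that satisfy~\eqref{eq-budget} and for which $Z$ is a pulse.
\begin{itemize}
\item[1.] Every such network satisfies
\begin{equation}\label{eq-satbound}
 \alpha^2\big(V(Z)-N(R)\big)+\frac e2\,\ln\frac{V(Z)}{N(R)}\ \ge\ 2e\ln\kappa .
\end{equation}
\item[2.] As $\kappa\to\infty$, the infimum of $\sigma_0$ over all such networks with gain $\kappa$ is
\[
 \frac{2e}{\alpha^2}\ln\kappa+O(\ln\ln\kappa),
\]
where the implied constant depends only on $\alpha$ and $R$.
\end{itemize}
\end{theorem}

The infimum is taken over the size, the topology, the rates and the totals. Its leading term is that of the optimal chain in Theorem~\ref{th-lin}. The condition on $Z$ only says that the gain and the duration are finite.

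The proof uses the functional
\[
 J(f)=e^{-\Gamma(N(f))}\int f,\qquad\text{where}\qquad
 \Gamma(y)=\frac{\alpha^2y}{2e}+\frac14\ln y .
\]
We show that it behaves like a norm under addition of signals, and that it is controlled at each kinase.

\begin{lemma}\label{lm-sub}
For pulses $f_k$ and finitely many $\lambda_k>0$, we have $J(\sum\lambda_kf_k)\le\sum\lambda_kJ(f_k)$.
\end{lemma}

\begin{proof}
The function $\theta(x)=e^{-\Gamma(e^x)}$ is decreasing. It is also convex, since with $y=\alpha^2e^x/(2e)$,
\[
 \frac{\theta''}{\theta}=\Big(y+\frac14\Big)^2-y=\Big(y-\frac14\Big)^2 .
\]
Let $f=\sum\lambda_kf_k$ and $\omega_k=\lambda_k\int f_k/\int f$. Concavity of $H$ gives $\ln N(f)\ge\sum\omega_k\ln N(f_k)$. Hence $\theta(\ln N(f))\le\sum\omega_k\,\theta(\ln N(f_k))$. Multiply by $\int f$.
\end{proof}

\begin{lemma}\label{lm-step}
Let $u$ be a pulse, let $\beta,T>0$, and let $X'=u(1-X/T)-\beta X$ with $X(0)=0$. Then $\alpha J(X)\le J(u)$.
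\end{lemma}

\begin{proof}
Put $a=\int X/\int u$, $N=N(X)$ and $x=a^2/N$. Lemma~\ref{lm-entropy} in Appendix~\ref{app-entropy} gives $N(u)\le Ne^{-x}$. Using $y/e\ge\ln y$ and $2\sinh(x/2)\ge x$, we get
\begin{align*}
 \Gamma(N(X))-\Gamma(N(u))
 &\ge\frac{\alpha^2N(1-e^{-x})}{2e}+\frac x4
 \ \ge\ \frac12\ln\big(\alpha^2N(1-e^{-x})\big)+\frac x4\\
 &=\frac12\ln\Big(2\alpha^2N\sinh\frac x2\Big)\ \ge\ \ln(\alpha a).
\end{align*}
Exponentiating gives the claim.
\end{proof}

\subsection{The gain estimate: proof of part 1 of Theorem~\ref{th-sat}}

We first check that all $X_i$ and $u_i$ are pulses. They are nonzero, because every kinase can be reached from the input. The box $\prod_i[0,T_i]$ is invariant, so the $u_i$ are bounded. It follows from~\eqref{eq-sat} that $\sup_tX_i<T_i$, and hence $\delta u_i\le X_i'+\beta_iX_i$ for some $\delta>0$. Integration by parts gives
\[
 \delta\int_0^s(1+t^2)u_i\,dt\le(1+s^2)X_i(s)+\beta_i\int_0^s(1+t^2)X_i\,dt .
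\]
If $X_i$ is a pulse, the right side is bounded along a sequence $s\to\infty$. Then $u_i$ is a pulse, and so is every $X_j$ with $w_{ij}>0$. Starting from $Z$ and working backwards, we reach all kinases.

Lemmas~\ref{lm-step} and~\ref{lm-sub} now give
\[
 \alpha J(X_i)\le b_iJ(R)+\sum_{j\ne i}w_{ij}J(X_j).
\]
Suppose that $\max_iJ(X_i)>J(R)$. By~\eqref{eq-budget}, an index $i$ attaining the maximum must have $b_i=0$, and every $j$ with $w_{ij}>0$ must also attain it. None of these kinases could be reached from the input, a contradiction.

Thus $J(X_i)\le J(R)$ for all $i$, and $J(Z)\le J(R)$ by Lemma~\ref{lm-sub} and~\eqref{eq-budget}. This means that
\[
 \ln\kappa\le\Gamma(N(Z))-\Gamma(N(R))\le\Gamma(V(Z))-\Gamma(N(R)),
\]
which is~\eqref{eq-satbound}. \qed

\subsection{Large gain: proof of part 2 of Theorem~\ref{th-sat}}

If $\alpha^2V(Z)\le2e\ln\kappa$, then $\ln V(Z)\le\ln\ln\kappa+O(1)$, and~\eqref{eq-satbound} gives
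\[
 \alpha^2\sigma_0\ge2e\ln\kappa-\frac e2\ln\ln\kappa-O(1).
\]
If $\alpha^2V(Z)>2e\ln\kappa$, the same bound is immediate.

For the upper bound, let $\kappa'>\kappa>1$ and $k=\lceil2\ln\kappa\rceil$. Take the chain of length $k$ with on rates $\alpha$, off rates $\alpha(\kappa')^{-1/k}$ and all totals equal to $T$. Each $X_i$ is bounded by the corresponding solution of~\eqref{eq-lin}, and converges to it pointwise as $T\to\infty$. By dominated convergence, the gain tends to $\kappa'$ and $\alpha^2\sigma_0$ tends to $k(\kappa')^{2/k}$. For large $T$ we can lower the readout weight to make the gain exactly $\kappa$, which does not change $\sigma_0$. Letting $\kappa'\downarrow\kappa$ gives
\[
 \alpha^2\inf\sigma_0\le k\kappa^{2/k}\le e\,(2\ln\kappa+1).
\]
This completes the proof. \qed

\section{Networks with inhibition}\label{sec-inh}

In Theorems~\ref{th-lin} and~\ref{th-sat} the optimal duration grows like $\sqrt{\ln\kappa}$. We now show that this growth depends on all interactions being activating. Let $\mathcal S_\alpha$ be the class of stable linear networks~\eqref{eq-lin}, with $b_i,w_{ij},c_i$ of either sign, that satisfy~\eqref{eq-budget} and have $g\ge0$. The last condition says that nonnegative inputs produce a nonnegative readout, so that $\sigma_0$ is still a variance.

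\begin{theorem}\label{th-inh}
Fix $\alpha>0$.
\begin{itemize}
\item[1.] For each $\eps>0$ there is a constant $C_\eps$ with the following property. For every $\kappa\ge1$, some network in $\mathcal S_\alpha$ has gain $\kappa$, at most $C_\eps(1+\ln\kappa)$ kinases, and
\[
 \sigma_0\le\frac{\pi^2+\eps}{\alpha^2}.
\]
It has no directed cycle, and only its readout weights $c_i$ may be negative.
\item[2.] The infimum of $\sigma_0$ over the networks in $\mathcal S_\alpha$ with gain $\kappa$ tends to $\pi^2/\alpha^2$ as $\kappa\to\infty$.
\item[3.] For each $D>0$ there is $c_D>0$ such that every network in $\mathcal S_\alpha$ with gain $\kappa$ and $\sigma_0\le D/\alpha^2$ has at least $c_D\ln(\kappa/2)$ kinases.
\end{itemize}
\end{theorem}

The inequality $\min_kk\kappa^{2/k}>\pi^2$ holds exactly when
\[
 \kappa>\max_{k\in\N}\,(\pi^2/k)^{k/2}=\pi^4/16\approx6.09 .
\]
For every such gain, some network with an inhibitory readout gives a strictly shorter signal than all stable linear activation networks satisfying~\eqref{eq-budget}. For example, the optimal values of $\alpha^2\sigma_0$ in Theorem~\ref{th-lin} are about $11.3$ for $\kappa=8$ and $37.6$ for $\kappa=1000$, whereas $\pi^2\approx9.87$.

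That inhibition can preserve the timing of a signal is a familiar idea for neural circuits; see for instance~\cite{cao}. The constant $\pi^2$, and the density $h$ used below, come from Bohman's extremal problem for band-limited densities~\cite{bohman}. What must be shown is that this problem is the large-gain limit of ours. By rescaling time, we assume $\alpha=1$ throughout the proof.

\subsection{The construction: proof of part 1 of Theorem~\ref{th-inh}}

Choose $\gamma\in(0,1)$ with $\pi^2/\gamma^2<\pi^2+\eps$, and put
\[
 \beta=\frac{1-\gamma}{8},\qquad r=\frac2{1+\gamma}\in(1,1/\gamma).
\]
The letter $C$ will denote constants that depend only on $\gamma$.

\paragraph{The target response.}
Let $f(\omega)=\sqrt{2/\gamma}\,\cos(\pi\omega/\gamma)$ for $|\omega|\le\gamma/2$, and $f=0$ elsewhere. The square of its unitary Fourier transform is
\[
 h(t)=\frac{4\pi\gamma\cos^2(\gamma t/2)}{(\pi^2-\gamma^2t^2)^2}
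 =\frac1{2\pi}\int_{-\gamma}^{\gamma}\chi(\omega)e^{\im\omega t}\,d\omega,
 \qquad \chi=f*f .
\]
Here $|\chi|\le1$, and Plancherel's theorem gives $\int_\R h=1$ and $\int_\R t^2h=\pi^2/\gamma^2$. For $m\in\N$ put $t_m=m/\beta$ and
\[
 h_m(t)=h(t-t_m)\,(t/t_m)^me^{-\beta(t-t_m)},\qquad t\ge0 .
\]
At $t=t_m+x$ the factor multiplying $h$ is $(1+\beta x/m)^me^{-\beta x}$, which lies in $[0,1]$ and tends to $1$. By dominated convergence,
\begin{equation}\label{eq-moments}
 \int h_m\to1,\qquad \int(t-t_m)^2h_m\to\frac{\pi^2}{\gamma^2}\qquad(m\to\infty).
\end{equation}

For $\operatorname{Re}s>-\beta$ we have $\hat h_m(s)=F_m(1/(s+\beta))$, where
\[
 F_m(z)=\frac{m!\,e^m}{m^m}\,\frac{\beta^m}{2\pi}\int_{-\gamma}^{\gamma}
 \chi(\omega)e^{-\im\omega t_m}\Big(\frac{z}{1-\im\omega z}\Big)^{m+1}d\omega .
\]
The function $F_m(z)/z^2$ is holomorphic in $\Omega=\C\setminus\{\im y:\ y\in\R,\ |y|\ge1/\gamma\}$. Since $m!\,e^m/m^m\le e\sqrt m$, its maximum on any fixed compact subset of $\Omega$ grows at most exponentially in $m$. For $|z|\le r$ we have $|z/(1-\im\omega z)|\le2/(1-\gamma)=1/(4\beta)$, so
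\begin{equation}\label{eq-small}
 |F_m(z)|\le C\sqrt m\,4^{-m}\qquad(|z|\le r).
\end{equation}

\paragraph{A finite chain.}
The compact set
\[
 E=\{|z|\le r\}\cup\{|z-1/\beta|\le1/\beta\}
\]
lies in $\Omega$. It is star-shaped about $0$, so its complement is connected. Apply Lemma~\ref{lm-approx} in Appendix~\ref{app-approx} to $F_m/z^2$, with $j$ a sufficiently large fixed multiple of $m$, and multiply the result by $z^2$. We obtain a polynomial $P(z)=\sum_{k=1}^dp_kz^k$ with $d\le Cm$ and
\begin{equation}\label{eq-approx}
 |P(z)-F_m(z)|\le4^{-m}|z|^2\qquad(z\in E).
\end{equation}
The set $E$ is symmetric and $F_m(\bar z)=\overline{F_m(z)}$, so we may replace the $p_k$ by their real parts. By~\eqref{eq-small}, \eqref{eq-approx} and Cauchy's estimates on $|z|=r>1$,
\begin{equation}\label{eq-coeff}
 \sum_k|p_k|\le C\sqrt m\,4^{-m}.
\end{equation}

The function $\tilde h_m(t)=\sum_kp_kt^{k-1}e^{-\beta t}/(k-1)!$ has Laplace transform $P(1/(s+\beta))$. On the line $\operatorname{Re}s=-\beta/2$, the point $1/(s+\beta)$ lies on the boundary of the second disk of $E$. Fourier inversion on this line and~\eqref{eq-approx} give
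\[
 |\tilde h_m(t)-h_m(t)|
 \le\frac{e^{-\beta t/2}}{2\pi}\int_\R\frac{4^{-m}\,d\omega}{\beta^2/4+\omega^2}
 =\delta_me^{-\beta t/2},\qquad \delta_m=\frac{4^{-m}}{\beta}.
\]
Hence $g_m=\tilde h_m+\delta_me^{-\beta t/2}$ satisfies
\[
 0\le h_m\le g_m\le h_m+2\delta_me^{-\beta t/2}.
\]
Since $\delta_mt_m^2\to0$, the limits~\eqref{eq-moments} also hold for $g_m$. In particular, for all large $m$ we have $\int g_m\ge1/2$ and $V(g_m)\le\pi^2+\eps$.

\paragraph{The network.}
Take a chain of $d$ kinases with on rates $1$ and off rates $\beta$. Add one kinase driven directly by the input, with on rate $1$ and off rate $\beta/2$. With $\lambda=\kappa/\int g_m$, give the $k$th kinase of the chain the readout weight $\lambda p_k$, and the extra kinase the weight $\lambda\delta_m$.

This network is stable and has no cycle. Its impulse response is $\lambda g_m\ge0$, so its gain is $\kappa$ and $\sigma_0=V(g_m)$. By~\eqref{eq-coeff},
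\[
 \sum_i|c_i|\le C\kappa\sqrt m\,4^{-m}\le C\kappa e^{-m}.
\]
For $m=m_0+\lceil\ln\kappa\rceil$, with $m_0$ large and depending only on $\eps$, this is at most $1$. Thus~\eqref{eq-budget} holds, and the number of kinases is $d+1\le C_\eps(1+\ln\kappa)$. \qed

\subsection{The lower bounds: proof of parts 2 and 3 of Theorem~\ref{th-inh}}

Consider any network in $\mathcal S_1$, and let $|\omega|\ge1$. Put $x=(\im\omega I-A)^{-1}b$ and $\mu=\max_i|x_i|$. By~\eqref{eq-budget}, $|\im\omega+\beta_i|\,|x_i|\le\max\{1,\mu\}$ for every $i$. Since $|\im\omega+\beta_i|>1$, this forces $\mu<1$. Therefore
\begin{equation}\label{eq-band}
 |\hat g(\im\omega)|\le1\qquad(|\omega|\ge1).
\end{equation}

For part 2, the infimum is at most $\pi^2$ by part 1. Suppose that a sequence of networks has gains tending to infinity and $\sigma_0\le v$. Translate the densities $g/\kappa$ to have mean zero. They form a tight family, so a subsequence converges weakly to a probability law with second moment at most $v$. By~\eqref{eq-band}, the characteristic function of the limit vanishes for $|\omega|\ge1$. Lemma~\ref{lm-bohman} in Appendix~\ref{app-bohman} gives $v\ge\pi^2$, as required.

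For part 3, the inequality $\cos y\ge1-y^2/2$ gives $|\hat g(\im\omega)|\ge\kappa(1-\sigma_0\omega^2/2)\ge\kappa/2$ for $0\le\omega\le D^{-1/2}$. Consider
\[
 B(z)=\sqrt D\int_0^{1/\sqrt D}\ln|\im\omega-z|\,d\omega-\int_1^2\ln|\im\omega-z|\,d\omega .
\]
This function is continuous on $\C$ and tends to zero at infinity, so $|B|\le B_D$ for some constant $B_D$. The rational function $\hat g$ has at most $n$ zeros and at most $n$ poles. Subtracting the averages of $\ln|\hat g(\im\omega)|$ over the two intervals, and using~\eqref{eq-band}, we find
\[
 \ln\frac\kappa2\le\sum_{\text{zeros }z}B(z)-\sum_{\text{poles }z}B(z)\le2nB_D .
\]
This proves part 3. \qed

\section{Conclusions}

At fixed gain, and under the bound~\eqref{eq-budget}, no stable linear activation network gives a shorter signal than the chain of Chaves, Sontag and Dinerstein. An optimal network may be branched, but it has no feedback loop, all its routes have the same length, and all its off rates are equal.

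Mass-action saturation does not change the leading term $2e\ln\kappa/\alpha^2$ of the added variance, for a fixed input pulse. Inhibition does: in the linear model with nonnegative impulse response, the added variance can be kept below any number larger than $\pi^2/\alpha^2$, at arbitrarily large gain. This constant is sharp, and a number of kinases of order $\ln\kappa$ is necessary and sufficient.

For saturating networks and for networks with inhibition, we have not determined the exact optimum at finite gain. The inhibitory construction also relies on cancellation at the readout, and we make no claim about its sensitivity to noise or to changes in the rates.

\appendix

\section{Entropy increase in one saturating step}\label{app-entropy}

The following estimate is in the spirit of Stam's inequality between entropy power and Fisher information~\cite{stam}. The second half of its proof adapts the mass transport method for Gaussian inequalities; see~\cite{ce}.

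\begin{lemma}\label{lm-entropy}
Let $u$ be a pulse, let $\beta,T>0$, and let $X'=u(1-X/T)-\beta X$ with $X(0)=0$. Then $X$ is a pulse and, with $a=\int X/\int u$,
\[
 \ln N(X)-\ln N(u)\ge\frac{a^2}{N(X)} .
\]
\end{lemma}

\begin{proof}
The function $X$ is nonzero and $0\le X\le u*e^{-\beta t}$, so it is a pulse. It is Lipschitz, and hence tends to zero at infinity. Put $\phi(x)=1-x/T$. Since $u$ is bounded, $\phi(X)$ is bounded away from zero. Since $X'\ge-\beta X$, there is $t_0\geq 0$ such that $X>0$ on $I=(t_0,\infty)$, while $X=0$ and $u=0$ almost everywhere on $[0,t_0]$. All integrals below are over $I$ unless other limits are shown.

Set
\[
 U=\int u,\qquad p=\frac{X}{aU},\qquad q=\frac uU,\qquad
 r=\frac{\beta X}{U\phi(X)}=\frac{\beta a\,p}{\phi(X)} .
\]
The differential equation becomes
\begin{equation}\label{eq-qr}
 q-r=\frac{X'}{U\phi(X)}=r\,\frac{p'}{\beta p}.
\end{equation}
We also use $\eta(x)=(1+x)\ln(1+x)-x$, for $x\ge-1$. This function is convex and nonnegative, and $\eta(0)=0$.

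\medskip\noindent\emph{Step 1: removing the saturation factor.}
If $f$ is continuous on $(0,T)$ and integrable near $0$, then~\eqref{eq-qr} gives
\[
 \int_s^t(q-r)f(X)=\frac1U\int_{X(s)}^{X(t)}\frac{f(x)}{\phi(x)}\,dx\longrightarrow0
 \qquad(s\downarrow t_0,\ t\to\infty).
\]
The choice $f=1$ shows that $r$ is a probability density. It is a pulse, being comparable to $p$. Also $r\ge\beta ap$, so $\beta a\le1$.

The choice $f(x)=\ln\big(\beta x/(U\phi(x))\big)$ shows that $\int q\ln r=\int r\ln r$. The integral on the left converges absolutely, since it has a finite improper limit and $\ln r$ is bounded above. Consequently
\[
 H(r)-H(q)=\int q\ln\frac qr
 =\int r\,\eta\Big(\frac{p'}{\beta p}\Big)
 \ge\int\beta a\,p\,\eta\Big(\frac{p'}{\beta p}\Big)
 \ge\int p\,\eta\Big(\frac{ap'}{p}\Big).
\]
The last step uses convexity of $\eta$, together with $\eta(0)=0$ and $\beta a\le1$.

Next, $r/p$ is a nondecreasing function of $p$. Its covariance with $\ln p$ under the density $p$ is therefore nonnegative, that is, $\int r\ln p\ge\int p\ln p$. Combining this with $\int r\ln(r/p)\ge0$ gives $H(r)\le H(p)$. Thus
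\begin{equation}\label{eq-step1}
 H(X)-H(u)\ge\int p\,\eta\Big(\frac{ap'}p\Big).
\end{equation}

\medskip\noindent\emph{Step 2: comparison with a Gaussian.}
Define the increasing $C^1$ map $\Theta:I\to\R$ by
\[
 \int_{t_0}^tp=\frac1{\sqrt{2\pi}}\int_{-\infty}^{\Theta(t)}e^{-y^2/2}\,dy .
\]
Under the density $p$, the variable $\Theta$ is standard normal, and $\Theta'=\sqrt{2\pi}\,p\,e^{\Theta^2/2}$. Jensen's inequality gives
\begin{equation}\label{eq-jensen}
 \int p\,\Theta'\ge\exp\int p\ln\Theta'=\sqrt{2\pi e}\;e^{-H(p)}=N(X)^{-1/2}.
\end{equation}
Let $C$ be a Lipschitz constant for $p$. The mass of $p$ on either side of $t$ is at least $p(t)^2/(2C)$, and the smaller of these two masses is at most $e^{-\Theta(t)^2/2}$. Hence $p\le\sqrt{2C}\,e^{-\Theta^2/4}$, and $p\,(1+|\Theta|)$ tends to zero at both ends of $I$.

Young's inequality for $\eta$ is $\eta(x)\ge xy-(e^y-1-y)$. Apply it with $x=ap'/p$ and $y=-\lambda\Theta-\lambda^2/2$, where $\lambda>0$. Multiply by $p$, integrate over a compact subinterval of $I$, and integrate the term $ap'y$ by parts. As the subinterval increases to $I$, the boundary terms vanish. Since $\int p\,(e^y-1-y)=\lambda^2/2$, we obtain from~\eqref{eq-jensen} that
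\[
 \int p\,\eta\Big(\frac{ap'}p\Big)\ge\lambda a\int p\,\Theta'-\frac{\lambda^2}2
 \ge\frac{\lambda a}{\sqrt{N(X)}}-\frac{\lambda^2}2 .
\]
Take $\lambda=a/\sqrt{N(X)}$. Then~\eqref{eq-step1} gives $2H(X)-2H(u)\ge a^2/N(X)$, which is the claim.
\end{proof}

\section{Polynomial approximation}\label{app-approx}

We need the classical Bernstein--Walsh estimate, with constants that do not depend on the function. We use Hilbert's lemniscate theorem~\cite[Section 5.5]{ransford}: if $E\subset\C$ is compact with connected complement and $U$ is a neighborhood of $E$, then there is a polynomial $\Pi$ with $|\Pi|>\max_E|\Pi|$ outside $U$.

\begin{lemma}\label{lm-approx}
Let $\Omega\subset\C$ be open, and let $E\subset\Omega$ be compact with connected complement. There are a compact set $E'\subset\Omega$ and constants $C>0$ and $\theta\in(0,1)$ such that, for every $f$ holomorphic in $\Omega$ and every $j\in\N$, some polynomial $Q$ of degree at most $Cj$ satisfies
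\[
 \max_E|f-Q|\le C\theta^j\max_{E'}|f| .
\]
\end{lemma}

\begin{proof}
Let $E'$ be a finite union of closed contours in $\Omega\setminus E$ with winding number $1$ about each point of $E$ and $0$ about each point outside $\Omega$. The lemniscate theorem, with $U=\C\setminus E'$, gives $\Pi$ and $\theta<1$ with $\max_E|\Pi|\le\theta\min_{E'}|\Pi|$. The function
\[
 Q(z)=\frac1{2\pi\im}\oint_{E'}\frac{f(\zeta)}{\Pi(\zeta)^j}\,
 \frac{\Pi(\zeta)^j-\Pi(z)^j}{\zeta-z}\,d\zeta
\]
is a polynomial of degree less than $j\deg\Pi$. For $z\in E$, Cauchy's formula gives
\[
 f(z)-Q(z)=\frac1{2\pi\im}\oint_{E'}\Big(\frac{\Pi(z)}{\Pi(\zeta)}\Big)^j\frac{f(\zeta)}{\zeta-z}\,d\zeta,
\]
and the estimate follows.
\end{proof}

\section{Band-limited probability densities}\label{app-bohman}

The next inequality is due to Bohman~\cite{bohman}. A proof is included for completeness.

\begin{lemma}\label{lm-bohman}
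Suppose that a probability law has finite second moment $v$, and that its characteristic function $\chi$ vanishes for $|\omega|\ge1$. Then $v\ge\pi^2$.
\end{lemma}

\begin{proof}
The function $\chi$ is $C^2$, and the law has the continuous density $h(t)=\frac1{2\pi}\int\chi(\omega)e^{-\im\omega t}d\omega\ge0$. Put $\psi(\omega)=\sum_{j\in\mathbb Z}(-1)^j\chi(\omega-j)$. Then $\psi$ is $C^2$, with $\psi(0)=1$, $\psi''(0)=-v$ and $\psi(\omega+1)=-\psi(\omega)$. Its Fourier series contains only the frequencies $t_k=(2k+1)\pi$, with coefficients
\[
 \int_0^1\psi(\omega)e^{-\im t_k\omega}\,d\omega=2\pi h(t_k).
\]
The continuous function $-\psi''-\pi^2\psi$ therefore has the nonnegative Fourier coefficients $2\pi(t_k^2-\pi^2)h(t_k)$. By Fej\'er's theorem, its value at zero, which is $v-\pi^2$, is nonnegative.
\end{proof}

\end{document}
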